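\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prob}[thm]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\LP}{LP}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\dft}{def}

\title{A Fourth-root Threshold for Conical Hull Problems without Anchors}
\author{Claude}
\date{Autonomous unpublished manuscript}
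\begin{document}
\maketitle

\begin{abstract}
Matrix factorization and many latent variable models ask for the $r$ extreme rays of a cone that contains the data. Anchoring algorithms, including the quantum-inspired ones, need these rays to appear among the given points. The standard alternative assumption is that the data are scattered in the cone. Its strength is a radius $q$: the cone is identifiable for $q>1$, while anchors are guaranteed only at $q=\sqrt{r-1}$. We determine the radius at which recovery becomes tractable. Our algorithm recovers the cone exactly from $n$ points in polynomial time when $q\ge 50(r\ln 2n)^{1/4}$, even if the data leave a small constant margin around the ridges of the cone uncovered. Under the randomized exponential time hypothesis, no polynomial-time algorithm does so at $q=r^{1/4-\epsilon}$, for any fixed $\epsilon>0$ and any fixed positive margin. For robustly scattered data with length-square sampling access, the runtime is polylogarithmic in the size of the input.
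\end{abstract}

\section{Introduction}

Learning a latent variable model often means writing a data matrix as $X=WH$ with $H\ge0$. The columns of $W$ are then the extreme rays of a cone that contains the data. This problem, nonnegative matrix factorization (NMF), is NP-hard \cite{vav}. It becomes easy under \emph{separability}, which says that every extreme ray is a data point, called an anchor \cite{agkm}. Zhou, Bilmes and Guestrin \cite{zbg} allowed the anchors to come from a second dataset and solved the resulting minimum conical hull problem by divide-and-conquer anchoring (DCA). Du, Hsieh, Liu and Tao \cite{dhlt} proposed a sublinear, quantum-inspired version of DCA. The aim of this line of work is an efficient algorithm with a global guarantee, and its reach is limited by the need for anchors.

Anchors are not needed for the solution to be unique. It is enough that the data are \emph{sufficiently scattered} \cite{hss,lin15,fhs}. In the quantitative form of this condition \cite{lin15,bgs}, the data cone contains every point of the true cone within a radius $q$ of its centre. Every $q>1$ gives uniqueness, and $q=\sqrt{r-1}$ is separability, where $r$ is the rank. The uniqueness proofs, however, rely on the global optimum of a nonconvex volume criterion. They do not say how scattered the data must be before the cone can be found efficiently.

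We show that the answer is $q=r^{1/4+o(1)}$ when the number $n$ of points is polynomial in $r$. We work with a condition that has a second parameter $\delta\ge0$, the width of a margin around the ridges (the faces of codimension two) which the data need not cover. The case $\delta=0$ is the published condition, and $\delta>0$ is weaker.
\begin{itemize}
\item If $q\ge50(r\ln2n)^{1/4}$ and $0\le\delta\le10^{-3}$, both factors can be recovered exactly in polynomial time (Theorems \ref{thm:comp} and \ref{thm:correct}). The data need not be random or generic.
\item For fixed $\epsilon,\delta>0$ and $q=r^{1/4-\epsilon}$, polynomial-time recovery contradicts the randomized exponential time hypothesis (Theorem \ref{thm:hard}).
\end{itemize}
The exponent $1/4$ is therefore exact for every fixed $\delta\in(0,10^{-3}]$. For $\delta=0$ we prove the upper bound only.

The algorithm has two ingredients. We pass to the dual of the data cone, where the true facets are the longest vertices of a polytope in an unknown Euclidean norm. We then learn that norm from vertices that are only roughly the longest, and a trace inequality shows that this cannot stall while a facet is missing. The lower bound must hide a satisfying assignment in an entire basis of long vertices. It plants almost a full basis of copies of the assignment in a linear program, and then turns the auxiliary variables of that program into the remaining vertices.

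The result also extends the reach of sampling-based algorithms. Runtimes polylogarithmic in the input size, as sought in \cite{dhlt,chen}, are possible with no anchors at all (Corollary \ref{cor:sub}).

\textbf{Related Work.} Earlier results fall into three groups.
\begin{enumerate}
\item \emph{Scattered data.} Identifiability is proved in \cite{hss,lin15,fhs}, and stability of the minimum-volume solution in \cite{bgs}. These works give no polynomial-time algorithm. The closest method is that of Lin et al.\ \cite{lin18}, who recover the factors from the largest ellipsoid inscribed in the data hull after enumerating its facets, of which there can be exponentially many. Our algorithm can be read as a way to avoid the enumeration. Checking the condition is NP-hard \cite{hss,gl}, but this does not make recovery hard when the condition is promised.
\item \emph{Other assumptions.} Ge and Zou \cite{gz} and Abdolali and Gillis \cite{ag} go beyond separability under conditions that single out the faces containing many data points. Moment methods \cite{lda} and dictionary learning \cite{sww} assume a random $H$. None of these covers all scattered matrices. The quantum-inspired algorithms of \cite{dhlt,chen}, which build on \cite{tang}, assume anchors.
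\item \emph{Tools.} The dual polytope appears in \cite{fhs}, and our weight update is the usual one for enclosing ellipsoids \cite{kha}. Random directions approximate the radius of a convex body within $O(\sqrt{r/\log r})$ \cite{bri}. We combine them with a linear decision rule, a relaxation used for convex maximization in \cite{sbd}. The lower bound uses Gabidulin codes \cite{gab}, local distributions in the style of Sherali and Adams \cite{sa}, and the idea of checking a witness that is split into blocks by means of short fingerprints \cite{klm}.
\end{enumerate}

Section \ref{sec:setup} states the problem. Section \ref{sec:alg} gives the algorithm and its complexity, Section \ref{sec:correct} its correctness, and Section \ref{sec:opt} the lower bound. Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Problem Setup}\label{sec:setup}
\subsection{Notations}
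We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the unit vectors and $\one$ for the all-ones vector. For positive definite $M$, let $\ip uv_M=u^\top Mv$ and $\|u\|_M^2=\ip uu_M$. The cone generated by the columns of $H$ is $\cone(H)$. Inputs are rational, and polynomial time refers to their bit length.

\subsection{The conical hull problem without anchors}
\begin{defi}[Scattered matrix]
A matrix $H\in\R_+^{r\times n}$ is $(q,\delta)$-scattered if $\cone(H)$ contains every $u\ge0$ that satisfies $\|u-\one\|\le q$ and has at most one entry smaller than $\delta$.
\end{defi}
For $q<\sqrt r$, the ball of radius $q$ around $\one$ generates the cone $\{u:\one^\top u\ge p\|u\|\}$ with $p^2=r-q^2$. So the case $\delta=0$ is exactly the expanded sufficiently scattered condition ($p$-SSC) of \cite{bgs}, which is also the uniform pixel purity condition of \cite{lin15}. In that notation $p^2<r-1$ gives identifiability, and our algorithm needs $p^2\le r-O(\sqrt{r\log n})$.

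\begin{prob}\label{prob}
We are given $X=WH\in\R^{m\times n}$, where $W$ has full column rank $r$, $H\one=\one$, and $H$ is $(q,\delta)$-scattered with $q>1$ and $\delta\le1/4$. Find $W$ and $H$ up to a permutation of the $r$ factors.
\end{prob}
The normalization $H\one=\one$ is that of \cite{fhs}. In a topic model it says that each topic is a distribution over words.

\subsection{Reformulation as a vertex-finding problem}
Keep $r$ linearly independent rows of $X$, so that $W$ is invertible, and discard zero columns. Let $x_1,\dots,x_n$ be the columns, let $c=X\one=W\one$, and define
\[K=\{y\in\R^r: X^\top y\ge0,\ \ip cy=1\}.\]
The normalization of $H$ is used only to obtain $c$. In the \emph{true coordinates} $W^\top y$, the set $K$ is $\{y:H^\top y\ge0,\ \one^\top y=1\}$, and it contains $e_1,\dots,e_r$. These $r$ points are the rows of $W^{-1}$, so finding them solves the problem. Since $\one$ is interior to $\cone(H)$, the set $K$ is a polytope and generates the cone $\{y:X^\top y\ge0\}$.

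\begin{lem}\label{lem:supp}
In true coordinates, let $p\ne0$ have largest entry $p_i$ and second largest entry $p_{(2)}$. Put $b=\max\{p_{(2)}/(1-\delta),\|p\|/q\}$. Then $\max_K\ip py\le\max\{p_i,b\}$. If $p_i>b$, then $e_i$ is the only maximizer.
\end{lem}
\begin{proof}
The vector $\one-p/\max\{p_i,b\}$ lies in $\cone(H)$, so it is nonnegative on $K$. If $p_i>b$, then $e_i$ maximizes every objective close to $p$, which gives uniqueness.
\end{proof}
A unit vector $p$ has $b<1$. Hence $K$ lies in the unit ball, and only $e_1,\dots,e_r$ reach the sphere. The difficulty is that this ball is unknown in the input coordinates.

\section{Main Algorithm}\label{sec:alg}
The algorithm maintains a weighted list of vertices of $K$. The list defines a norm, and the algorithm searches for a vertex that is too long in that norm. Subsection \ref{sub:long} gives the search operations, Subsection \ref{sub:impl} the algorithm, and Subsection \ref{sub:comp} its cost.

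\subsection{Two search operations}\label{sub:long}
Let $\LP(u)$ be a vertex of $K$ that maximizes $\ip uy$. The second operation is constructed in Appendix \ref{app:long}.
\begin{lem}[Long vertex subroutine]\label{lem:long}
Given a positive definite $M$ and $\rho>0$, a randomized algorithm $\mathrm{Long}(M)$ runs in time polynomial in its input and $\log(1/\rho)$. With probability at least $1-\rho$ it returns a vertex $\hat y$ of $K$ such that
\[\max_{y\in K}\|y\|_M^2\le24\sqrt{r\ln2n}\;\|\hat y\|_M^2 .\]
\end{lem}

\subsection{The implementation of the algorithm}\label{sub:impl}
\textit{\underline{Preprocessing step.}} We find $r$ linearly independent vertices and give each of them weight one.

\textit{\underline{Divide step.}} The vertices $y_s$ and their weights $\lambda_s$ define
\begin{equation}\label{eq:GM}
G=\sum_s\lambda_sy_sy_s^\top,\qquad M=G^{-1}.
\end{equation}
We call $\mathrm{Long}(M)$ and solve one linear program for every pair of listed vertices. These subproblems are independent. The first detects a large error in $M$, and the others separate true facets that $M$ confuses. A vertex that is too long joins the list, and the step is repeated. The weights always sum to $r$.

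\textit{\underline{Conquer step.}} When no such vertex is found, each listed vertex of nearly unit length is replaced by the farthest vertex in its own direction.

\begin{algorithm}[h]
\KwData{$X$ as in Problem \ref{prob}. Set $\eta=10^{-5}/r$ and $\tau=\eta/(2r)$.}
\KwResult{The factors $W$ and $H$.}
\For{$s=1,\dots,r$}{
Choose $u\neq0$ orthogonal to $y_1,\dots,y_{s-1}$\;
Let $y_s\in\{\LP(u),\LP(-u)\}$ have the larger $|\ip u{y_s}|$, and set $\lambda_s=1$\;}
\Repeat{no vertex was appended}{
Compute $M$ from Eqn.~\eqref{eq:GM}\;
Compute $\mathrm{Long}(M)$, all $y_s'=\LP(My_s)$ and all $\LP(M(y_s+y_t))$\;
If one of these vertices $y$ has $\|y\|_M^2>1+\eta$, multiply all weights by $1-\tau$ and append $y$ with weight $\tau r$\;}
Let the rows of $Z$ be the distinct $y'_s$ for which $\|y_s\|_M^2\ge0.999$\;
Set $H=ZX$, and obtain $W$ by solving $X=WH$ with all rows of $X$ restored\;
\caption{Recovering a conical hull without anchors}\label{alg}
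\end{algorithm}

\subsection{Computation complexity of the algorithm}\label{sub:comp}
Each round increases $\det G$, which is bounded. This gives the following theorem, proved in Appendix \ref{app:comp}.
\begin{thm}\label{thm:comp}
On every instance of Problem \ref{prob}, Algorithm \ref{alg} stops after $O(r^3\log 2r)$ rounds and runs in polynomial time.
\end{thm}

\section{Correctness of The Algorithm}\label{sec:correct}
Suppose that the algorithm stops with $\ell$ true facets missing. In true coordinates, the pair tests force $\tr M-r$ to be at least of order $\ell q^2$. The long vertex subroutine forces it to be at most of order $\ell\sqrt{r\log n}$. Appendix \ref{app:correct} turns this into a proof.
\begin{thm}\label{thm:correct}
If $q\ge50(r\ln2n)^{1/4}$ and $0\le\delta\le10^{-3}$, then Algorithm \ref{alg} solves Problem \ref{prob} exactly with probability at least $0.99$.
\end{thm}

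When the scatter does not depend on a few special columns, a sample of the data suffices. The next two statements are proved in Appendix \ref{app:sample}.
\begin{coro}\label{cor:sub}
There is a constant $C$ with the following property. In Problem \ref{prob}, let $H$ remain $(q,0)$-scattered after any $\rho n$ columns are deleted, where $q\ge C(r\ln(2r/\rho))^{1/4}$. Suppose that we can query entries of $X$ and sample its rows by squared length. Given $r$, $\rho$ and a bound $\nu\ge n\|H\|_F^2$, we can find $r$ rows $\mathcal R$ and a matrix $Z$ such that, with probability at least $0.9$, $ZX(\mathcal R,:)$ equals $H$ up to permuting and scaling its rows. The runtime is polynomial in $r$, $1/\rho$, $\nu$, $\|X\|_F/\sigma_r(X)$, $\log(mn)$ and the bit length of an entry.
\end{coro}
Here $\sigma_r$ is the $r$-th singular value. If the columns of $H$ have equal sums, one may take $\nu=r^2$.

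Random data illustrate the scale of the threshold.
\begin{prop}\label{prop:rand}
Let $t\le r$ be a sufficiently large integer. Let $H$ have independent $\mathrm{Bernoulli}(1/t)$ entries and $n\ge Crt\log t$ columns. With probability at least $0.9$, scaling its rows to sum to one gives a $(\sqrt t/48,0)$-scattered matrix.
\end{prop}
Theorem \ref{thm:correct} thus applies to data in which each point mixes on the order of $\sqrt{r/\log r}$ factors.

\section{Optimality of The Algorithm}\label{sec:opt}
The randomized exponential time hypothesis (rETH) states that, for some $c>0$, no randomized algorithm solves 3-SAT on $N$ variables in time $2^{cN}$.
\begin{thm}\label{thm:hard}
Assume rETH and fix $\epsilon,\delta\in(0,1/4)$. No randomized polynomial-time algorithm solves Problem \ref{prob} with $q=r^{1/4-\epsilon}$. This holds even when $W$ is square and nonnegative and $n=O(r^{3/2})$.
\end{thm}
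The proof, in Appendix \ref{app:hard}, has three stages. First, we construct a query with $Q_0$ possible answers, drawn from a list of about $Q_0$ queries. Conditioning a fractional assignment on the answer shrinks its distance from the true solutions by nearly $\sqrt{Q_0}$. Second, we ask $t$ such queries at once. With $Q=Q_0^t$, this gives a linear program in about $Q^2$ variables, with about $Q^2$ true solutions. Up to an error of about $1/\sqrt Q$, every feasible point is a mixture of them. Third, we replace each auxiliary variable by an interval. The directions that widen the intervals become the remaining true vertices, and Fourier checks prevent the added freedom from being abused. The result has $r\approx Q^2$ and $q\approx\sqrt Q$.

\section{Conclusion}\label{sec:concl}
Anchors can be replaced by scatter of radius about $r^{1/4}$. Under rETH this exponent cannot be lowered once any fixed margin around the ridges is allowed. Three questions remain. The first is whether the lower bound also holds at $\delta=0$. The second is whether the same radius suffices when $W\one$ is not known, as happens when the columns of $H$ are normalized instead of its rows. The third is to obtain noise guarantees and a practical runtime, neither of which we have attempted.

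\newpage
\appendix
\noindent Appendix \ref{app:long} constructs the subroutine. Appendices \ref{app:comp} and \ref{app:correct} analyze Algorithm \ref{alg}, and Appendix \ref{app:sample} treats sampling. Appendix \ref{app:hard} proves the lower bound. Notation introduced in an appendix is local to it.

\section{The Long Vertex Subroutine (Proof of Lemma \ref{lem:long})}\label{app:long}
Compute a rational square matrix $A$ with $M\preceq AA^\top\preceq2M$ by rounding an $LDL^\top$ factorization. The subroutine has two steps.
\begin{enumerate}
\item For $\lceil2r\ln(1/\rho)\rceil$ uniform vectors $g\in\{\pm1\}^r$, compute $\LP(\pm Ag)$.
\item Among $w_1,\dots,w_n\in\R^r$ with $\sum_jx_jw_j^\top=A$, minimize
\[\Psi(w)=\max_{y\in K}\sum_j\|w_j\|\ip{x_j}y\]
within a factor $2$. Compute $\LP(Aw_j)$ for all $j$.
\end{enumerate}
The function $\Psi$ is a norm, it can be evaluated to any precision by linear programming, and it is within a singly exponential factor of the Euclidean norm. So step 2 takes polynomial time by the ellipsoid method \cite{gls}. Return the computed vertex $\hat y$ with the largest value $v=\|A^\top\hat y\|$.

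For $y\in K$ we have $\ip{w_j}{A^\top y}\le v\|w_j\|$, and therefore
\begin{equation}\label{eq:ldr}
\|A^\top y\|^2=\sum_j\ip{x_j}y\ip{w_j}{A^\top y}\le v\,\Psi(w).
\end{equation}

We next bound $\min\Psi$. Let $h(g)=\max_K|\ip{Ag}y|$. The vector $h(g)c+Ag$ is nonnegative on $K$, so by Farkas' lemma it equals $\sum_j\mu_j(g)x_j$ with $\mu_j(g)\ge0$. Put $w_j=\E[\mu_j(g)g]$. Since $h$ is even, $\sum_jx_jw_j^\top=A$. Let $u_j$ be a unit vector in the direction of $w_j$. For $y\in K$,
\[\sum_j\|w_j\|\ip{x_j}y=\E\sum_j\mu_j(g)\ip{x_j}y\ip g{u_j}\le\E\big[2h(g)\max_j|\ip g{u_j}|\big]\le4\sqrt{\E h^2\cdot\ln2n}.\]
The last step uses $\E\max_j\ip g{u_j}^2\le4\ln2n$, which follows from $\E e^{\ip g{u_j}^2/4}\le\sqrt2$.

Finally, $h(g)^2\le r\max_K\|A^\top y\|^2\le r\,\E h^2$, so $h(g)^2\ge\frac12\E h^2$ with probability at least $1/(2r)$. Step 1 draws such a $g$ with probability at least $1-\rho$, and every drawn $g$ has $h(g)\le\sqrt r\,v$. Then $\E h^2\le2rv^2$, and Eqn.~\eqref{eq:ldr} gives $\|A^\top y\|^2\le12\sqrt{r\ln2n}\,v^2$. Passing from $AA^\top$ to $M$ costs a factor $2$. \qed

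\section{The Complexity of The Algorithm (Proof of Theorem \ref{thm:comp})}\label{app:comp}
The quantities $\ip y{y'}_M$ do not depend on the coordinates, so we use true coordinates here and in Appendix \ref{app:correct}. As $K$ lies in the unit ball, $\tr G\le r$ and $\det G\le1$.

In the preprocessing step, $|\ip u{y_s}|\ge\|u\|_\infty\ge\|u\|/\sqrt r$. Thus $y_s$ has distance at least $r^{-1/2}$ from the span of its predecessors, and initially $\det G\ge r^{-r}$. An update multiplies $\det G$ by
\[(1-\tau)^{r-1}\big(1-\tau+\tau r\|y\|_M^2\big)\ge(1-\tau)^{r-1}\big(1+\tau(r-1+r\eta)\big)\ge e^{\tau r\eta-\tau^2r^2}=e^{\eta^2/4}.\]
So there are at most $4\eta^{-2}r\ln r$ updates. Vertices of $K$ have polynomial bit length. The weights are products of polynomially many fixed rationals, so all numbers have polynomial bit length. \qed

\section{Proof of Theorem \ref{thm:correct}}\label{app:correct}
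We may assume $\delta=10^{-3}$. Choose $\rho$ so that all calls of the subroutine succeed with probability $0.99$. Put $\gamma=5(r\ln2n)^{1/4}$, so that $q\ge10\gamma$. At termination, every $y\in K$ and all $s,t$ satisfy
\begin{equation}\label{eq:stop}
\|y\|_M\le\gamma,\qquad\ip y{y_s+y_t}_M\le\sqrt{1+\eta}\,\|y_s+y_t\|_M .
\end{equation}
By Eqn.~\eqref{eq:GM}, the list is isotropic for $M$, that is, $\sum_s\lambda_s\ip y{y_s}_M^2=\|y\|_M^2$ for all $y$. In particular $\sum_s\lambda_s\|y_s\|_M^2=r$. From $\ip{y_s}{y'_s}_M\ge\|y_s\|_M^2$ and $\|y_s'\|_M^2\le1+\eta$ we get
\begin{equation}\label{eq:slack}
\|y_s-y_s'\|_M^2\le1+\eta-\|y_s\|_M^2,\qquad\sum_s\lambda_s(1+\eta-\|y_s\|_M^2)=r\eta=10^{-5}.
\end{equation}

\textit{\underline{Four kinds of vertices.}} Let $p_s=My_s$. Call $s$ \emph{loose} if $\|y_s\|_M^2<1-\delta$. By Eqn.~\eqref{eq:slack}, the loose indices have total weight at most $0.01$. Any other $s$ is an \emph{outlier} if $\|p_s\|>q/2$. A remaining $s$ is \emph{exact} if $y_s'$ is one of the $e_i$, and a \emph{tie} otherwise. Let $J$ be the set of $i$ such that $e_i=y_s'$ for an exact $s$, and let $\ell=r-|J|$.

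Define $N_i=\{s:\ip{e_i}{y_s}_M\ge1-2\delta\}$. An exact $s$ with $y_s'=e_i$ lies in $N_i$. For a tie, $\max_K\ip{p_s}y\ge1-\delta>\|p_s\|/q$. Lemma \ref{lem:supp} then shows that the second largest entry of $p_s$ is at least $(1-\delta)^2$. So a tie lies in at least two of the sets $N_i$.

For $s,t\in N_i$, Eqn.~\eqref{eq:stop} with $y=e_i$ gives $\|y_s+y_t\|_M^2\ge4-16\delta-4\eta$. Hence
\[\|y_s-y_t\|_M^2\le0.017,\qquad\ip{y_s}{y_t}_M\ge0.99 .\]
Isotropy applied to $y_t$ now shows that $N_i$ has weight at most $2$.

\textit{\underline{Missing facets force outliers.}} Join $i$ and $i'$ when $N_i\cap N_{i'}$ contains a tie. Let $I$ be the set of non-isolated vertices of this graph. The graph on $I$ has a dominating set $I'$ of size at most $|I|/2$: take the smaller colour class of a spanning forest. Let $\mathcal L$ be spanned by the $e_i$ with $i\in J\setminus I$ and by one $y_t$, $t\in N_i$, for each $i\in I'$. Its codimension $d$ satisfies
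\[d\ge r-|J\setminus I|-|I|/2\ge\tfrac12\max\{|I|,\ell\}.\]
By isotropy, $d=\sum_s\lambda_s\operatorname{dist}_M(y_s,\mathcal L)^2$. We bound this sum in parts.
\begin{itemize}
\item The indices in $\bigcup_{i\in I}N_i$, which include all ties, have weight at most $2|I|\le4d$. Their squared distances are at most $4\cdot0.017$.
\item The other exact indices contribute at most $10^{-5}$, by Eqn.~\eqref{eq:slack}.
\item The loose indices contribute at most $0.01$.
\item The outliers, of total weight $\lambda_O$, contribute at most $2\lambda_O$.
\end{itemize}
Thus $d\le0.28d+0.02+2\lambda_O$. If $\ell\ge1$, then $d\ge1$ and $\lambda_O\ge d/4\ge\ell/8$.

\textit{\underline{The trace inequality.}} We have $M_{ii}\le1+\eta$ for $i\in J$, and $M_{ii}\le\gamma^2$ for all $i$. Therefore
\begin{equation}\label{eq:trace}
\sum_s\lambda_s\|p_s-y_s\|^2=\tr M+\tr G-2r\le10^{-5}+\ell\gamma^2 .
\end{equation}
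If $\ell\ge1$, the left side is at least $(\ell/8)(q/2-1)^2\ge2\ell\gamma^2$, a contradiction. So $\ell=0$.

Eqn.~\eqref{eq:trace} now reads $\tr(M+M^{-1}-2I)\le10^{-5}$, which gives $\|p_s\|\le1.01$ for all $s$. Hence there are no outliers and no ties. Every index used in the conquer step is exact, and the rows of $Z$ are $e_1,\dots,e_r$. \qed

\section{Sampling (Proofs of Corollary \ref{cor:sub} and Proposition \ref{prop:rand})}\label{app:sample}
Let $\mathcal D=\{u\ge0:\|u-\one\|\le q\}$. Call $y$ \emph{bad} if $\ip yu<0$ for some $u\in\mathcal D$. By duality, a matrix is $(q,0)$-scattered exactly when every bad $y$ is negative on one of its columns. We use two observations.
\begin{enumerate}
\item[(a)] Suppose that each bad $y$ is negative on a random column with probability at least $\rho$. Then $O((r/\rho)\log(2/\rho))$ independent columns are $(q,0)$-scattered with probability $0.99$. This is the $\epsilon$-net theorem \cite{behw} for halfspaces through the origin, which have VC dimension $r$.
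\item[(b)] If $H$ is $(q,0)$-scattered, $q\ge2$ and $\|\omega-\one\|\le1/2$, then $\operatorname{diag}(\omega)^{-1}H$ is $(q/2,0)$-scattered. Indeed, $\|u-\one\|\le q/2$ implies $\|\operatorname{diag}(\omega)u-\one\|\le q$.
\end{enumerate}

\begin{proof}[Proof of Corollary \ref{cor:sub}]
The rows outside a proper subspace of the row space have total squared length at least $\sigma_r(X)^2$. So $100r\|X\|_F^2/\sigma_r(X)^2$ samples contain $r$ independent rows with probability $0.99$. Sample columns uniformly as in (a). Their factor has rank $r$, so independence of rows can be tested on these columns alone.

Estimate $X\one$ on the chosen rows from $\lceil400\nu\rceil$ further uniform columns. The estimate is $W\omega$, where $\E\|\omega-\one\|^2\le1/400$. Hence $\|\omega-\one\|\le1/2$ with probability $0.99$. Run Algorithm \ref{alg} on the sample with $c=W\omega$. By (b), its analysis applies to the factors $W\operatorname{diag}(\omega)$ and $\operatorname{diag}(\omega)^{-1}H$.
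\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rand}]
Let $q=\sqrt t/24$, let $y$ be bad, and let $h$ be a random column. Let $T$ index the $t$ largest positive entries of $y$, and let $\tau$ be the least of them. If there are fewer than $t$ positive entries, let $T$ index all of them and put $\tau=0$. Let $y'$ be the restriction of $y$ to the other indices, scaled so that $\|y'\|^2=t$.

The vector $z=\min(y,\tau)$ is also bad, so $\one^\top z<q\|z\|$. This gives $t\tau+\one^\top y'<t(\tau+1)/24$. Hence $S=\ip{y'}h$ has mean below $-\tau+(\tau+1)/24\le1/24$, and its variance lies in $[1/2,1]$. There are three cases.
\begin{itemize}
\item If $\tau\ge1$, then $\E S<-1/4$, and Cantelli's inequality gives $\Pr[S<0]\ge1/17$.
\item If some $y_i'\le-1$, the same argument conditioned on $h_i=1$ gives $\Pr[S<0]\ge1/(17t)$.
\item Otherwise all $|y'_i|\le1$, so $S'=S-\E S$ has fourth moment at most $4$. H\"older's inequality gives $\E|S'|\ge1/6$. The negative part of $S'$ then has mean at least $1/12$, so $\Pr[S'<-1/24]\ge1/576$ by the Paley--Zygmund inequality.
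\end{itemize}
Independently, $h$ vanishes on $T$ with probability at least $1/4$. So (a) applies with $\rho=\Omega(1/t)$. Finally, $\omega=tH\one/n$ satisfies $\E\|\omega-\one\|^2\le rt/n$, and (b) applies.
\end{proof}

\section{The Lower Bound (Proof of Theorem \ref{thm:hard})}\label{app:hard}
We use three published results.
\begin{enumerate}
\item[(F1)] \cite{cikp} Under rETH, no randomized subexponential-time algorithm finds the satisfying assignment of a 3-CNF formula that has exactly one.
\item[(F2)] \cite{rv}, \cite[Chapter 12]{fr} Draw $L\ge Csd^4$ independent uniform linear forms $\theta$ on $\F_2^d$. With probability $1-o(1)$, every $s$-sparse $\phi:\F_2^d\to\R$ satisfies $\frac1L\sum_\theta\hat\phi(\theta)^2\le2\|\phi\|^2$, where $\hat\phi(\theta)=\sum_y\phi(y)(-1)^{\theta(y)}$.
\item[(F3)] \cite{admpt} For a suitable constant $C$, a uniformly random linear map into $\F_2^\mu$ sends any given set of at least $C\mu2^\mu$ vectors onto $\F_2^\mu$ with probability $0.99$. On any given set of at most $\mu2^\mu$ vectors, its largest fibre has expected size $O(\mu\log\mu)$.
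\end{enumerate}

\subsection{The encoding}
Take a uniquely satisfiable 3-CNF formula on $N_0$ variables, with $N_0$ large. Let $D=\lceil\log_2N_0\rceil$, and let $N$ be the least multiple of $3D^5$ that is at least $2N_0$. Put
\[Q_0=2^{D^3},\qquad t=\lfloor N/D^{3.5}\rfloor,\qquad Q=Q_0^t=2^{(1+o(1))N/\sqrt D}.\]
We write $a\lesssim b$ for $a\le Q^{o(1)}b$. The quantities $2^{O(N/D)}$, $2^{O(Dt)}$ and $Q_0^{O(D)}$ are all $\lesssim1$.

Let $\F\subset\K$ be the fields with $Q_0$ and $Q_0^{3D}$ elements. Let $\B$ be the $\K$-vector space with $2^{N/D}$ elements. A \emph{witness} is an element $\omega=(\omega_0,\dots,\omega_{D-1})$ of $\Omega=\B^D\cong\F_2^N$. Its \emph{blocks}, \emph{rows} and \emph{fingerprints} are
\[B_i\omega=\omega_i,\qquad R_w\omega=\sum_iw^{2^i}\omega_i\quad(w\in\F),\qquad F_h\omega=(h(\omega_i))_i,\]
where $h$ ranges over all $\K$-linear maps $\B\to\K$. The row $R_w\omega$ is $\F_2$-linear in $w$. If $w_1,\dots,w_D$ are independent over $\F_2$, the Moore matrix $(w_j^{2^i})$ is invertible. So those $D$ rows can be prescribed freely, and they determine $\omega$.

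Let $\Theta$ be a list of $L$ independent uniform $\F_2$-linear forms on $\B$, where $L\in[Q_0N^5,4Q_0N^5]$ is a power of $4$. Note that $L^t\lesssim Q$. The \emph{output} $z_\theta(\omega)$ is the linear form $w\mapsto\theta(R_w\omega)$ on $\F$. It takes $Q_0$ possible values. Let $\mathcal F_0$ be the set of linear forms $\sum_{j\le t}\theta_j\circ R_{w_j}$ on $\Omega$, with $\theta_j\in\Theta$ and $w_j\in\F$.

\begin{lem}\label{lem:theta}
With probability $1-o(1)$ the following hold, where $\theta$ is uniform in $\Theta$.
\begin{enumerate}
\item[(i)] $\E_\theta\hat\phi(\theta)^2\le4\|\phi\|^2+4\|\phi\|_1^2/Q_0$ for every $\phi:\B\to\R$.
\item[(ii)] $\Pr_\theta[z_\theta(\omega)=0]\le2^D/Q_0$ for every $\omega\neq0$.
\item[(iii)] $Q^2\lesssim|\mathcal F_0|\lesssim Q^2$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Sort the entries of $\phi$ by magnitude and cut them into groups of $Q_0$. The norms of the groups sum to at most $\|\phi\|+\|\phi\|_1/\sqrt{Q_0}$. Apply (F2) to each group.

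(ii) The kernel of $w\mapsto R_w\omega$ has dimension less than $D$. So a uniform form gives $z_\theta(\omega)=0$ with probability at most $2^{D-1}/Q_0$. Apply the Chernoff bound and a union bound over $\omega$.

(iii) The upper bound is clear. Fix $t$ disjoint sublists of $\Theta$ of length $Q_0$. Consider the sequences $(\theta_j,w_j)_{j\le t}$ in which $\theta_j$ is a position of the $j$-th sublist and any $D$ of the $w_j$ are independent. There are at least $Q^2/2$ of them, since $t^D/Q_0\to0$.

The forms of two sequences differ by $\sum_\theta\theta\circ R_{d_\theta}$, where $d_\theta$ is the sum of the $w$'s that they attach to the position $\theta$. If the $d_\theta$ span at least $D$ dimensions, this difference is a uniform form. As $Q^42^{-N}\to0$, with high probability no such difference vanishes. In the other case, all $d_\theta$ lie in a subspace $W_0$ of dimension $D-1$. Fix the first sequence and one of the at most $Q_0^D$ choices of $W_0$. The second sequence has $w_j'\in w_j+W_0$ for all $j$. It can have $\theta_j'\neq\theta_j$ only for the fewer than $D$ indices with $w_j\in W_0$. So each form comes from at most $Q_0^DL^D2^{Dt}\lesssim1$ sequences.
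\end{proof}

Let $\mu$ be the largest integer with $C\mu2^\mu\le|\mathcal F_0|$. Then $Q^2\lesssim2^\mu$ and $\mu=o(N)$. Choose a uniform linear map $\Lambda:\F_2^\mu\to\Omega$, which is injective with high probability. Apply (F3) to $\mathcal F_0$, and to $O(1)$ pieces of it. With probability at least $0.9$ overall, the map $f\mapsto f\circ\Lambda$ sends $\mathcal F_0$ onto the dual of $\F_2^\mu$, with fibres of size $\lesssim1$. We assume from now on that all these random choices succeed.

Pad the formula with forced variables until it has $N-\mu$ of them, and identify its assignments linearly with $\Omega/\operatorname{im}\Lambda$. The satisfying witnesses form one coset $\Sol$ of $\operatorname{im}\Lambda$. We call them \emph{solutions}.

A linear map on $\Omega$ has the form $\sum_iG_i(\omega_i)$. Its \emph{split version} is the map $\omega\mapsto(G_i(\omega_i))_i$. The \emph{basic queries} are the blocks, rows and fingerprints, the split outputs, and, for each clause, the split version of the map that reads its three variables. There are $2^{O(N/D)}$ basic queries, each with $O(N/D)$ bits of answer. A \emph{small view} is a tuple of four basic queries.

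\subsection{Conditioning on one output}
Consider a linear functional $v$ on the span of the functions on $\Omega$ that depend on at most $\ell$ basic queries. We call $v$ a \emph{local measure of level $\ell$} if it is nonnegative on every such function that is nonnegative. We write $v[E]$ for its value on the indicator of an event $E$, and call $v[1]$ its mass. If $E$ depends on one basic query, the restriction $v|_E:\psi\mapsto v[1_E\psi]$ is a local measure of level $\ell-1$. The \emph{impurity} of $v$ with respect to $\omega$ is
\[\beta_\omega(v)=\sum_iv[B_i\neq\omega_i].\]
Let $G$ be a block, a fingerprint or a split query. If its $i$-th component is wrong, then so is the $i$-th block. Moreover, a uniform $h$ separates two given elements of $\B$ except with probability $1/|\K|$. For local measures of level $2$ this gives
\begin{equation}\label{eq:local}
v[G\neq G\omega]\le\beta_\omega(v),\qquad v[R_w\neq R_w\omega]\le2\beta_\omega(v),\qquad\E_h\beta_\omega\big(v|_{F_h=F_h\omega}\big)\le\frac{\beta_\omega(v)}{|\K|}.
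\end{equation}
The middle bound uses that $h\circ R_w$ is a function of $F_h$.

\begin{lem}\label{lem:step}
Let $v$ be a local measure of level $4$ in which each clause is violated with mass at most $\eta$, and let $s_0\in\Sol$. For every $\theta$ and every output value $o$ there is a \emph{leader} $s(\theta,o)\in\Sol$, with $s(\theta,z_\theta(s_0))=s_0$, such that
\[\Big(\E_\theta\sum_o\beta_{s(\theta,o)}\big(v|_{z_\theta=o}\big)^2\Big)^{1/2}\le\frac{2^D}{\sqrt{Q_0}}\,\beta_{s_0}(v)+DQ_0^{2D}\eta .\]
\end{lem}
\begin{proof}
\textit{\underline{Splitting $v$.}} Let $\beta=\beta_{s_0}(v)$. By Eqn.~\eqref{eq:local} there is an $h_0$ such that $v^0=v|_{F_{h_0}=F_{h_0}s_0}$ has $\beta_{s_0}(v^0)\le\beta/|\K|$. The remainder $v^1=v-v^0$ has level $3$ and mass at most $\beta$.

Let $\mathcal L_w=\{y:v^1[R_w=y]>\beta/Q_0\}$, a set of size at most $Q_0$. Call $\omega$ a \emph{candidate} if $R_w\omega\in\mathcal L_w$ for $D$ independent values of $w$. There are at most $Q_0^{2D}$ candidates. By Eqn.~\eqref{eq:local}, we can fix $h$ such that the pieces $v^\omega=v^1|_{F_h=F_h\omega}$ of the candidates satisfy
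\[\varepsilon:=\beta_{s_0}(v^0)+\sum_\omega\beta_\omega(v^\omega)\le(1+DQ_0^{2D})\beta/|\K|\le\beta/Q_0 .\]
Keep one candidate for each value of $F_h$ that the candidates take. Then $v=v^0+\sum_\omega v^\omega+v'$, and all the pieces have level $2$.

\textit{\underline{The remainder $v'$ is spread out.}} Fix a value of $F_h$, and consider the set of $w$ for which it gives $h\circ R_w\in h(\mathcal L_w)$. If this set contains $D$ independent elements, interpolating the matching list entries yields a candidate with that fingerprint. So for every value retained in $v'$ the set has at most $2^{D-1}$ elements. Hence $\sum_wv'[R_w\in\mathcal L_w]\le2^{D-1}\beta$. The row marginals $\phi_w(y)=v'[R_w=y]$ therefore satisfy
\[\E_w\|\phi_w\|^2\le\beta^2/Q_0+\beta\,\E_wv'[R_w\in\mathcal L_w]\le2^D\beta^2/Q_0 .\]
By Parseval's identity and Lemma \ref{lem:theta}(i),
\begin{equation}\label{eq:spread}
\E_\theta\sum_ov'[z_\theta=o]^2=\E_w\E_\theta\hat\phi_w(\theta)^2\le8\cdot2^D\beta^2/Q_0 .
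\end{equation}

\textit{\underline{Choosing leaders.}} For kept candidates $s\in\Sol\setminus\{s_0\}$, put $\alpha_s=v^s[1]$. For $o\neq z_\theta(s_0)$, let the leader be the heaviest such $s$ with $z_\theta(s)=o$, or $s_0$ if there is none. Let $m_o$ be the sum of $\alpha_s$ over the non-leaders with $z_\theta(s)=o$. Then
\[\sum_om_o^2\le\sum_{s\neq s'}\alpha_s\alpha_{s'}1[z_\theta(s)=z_\theta(s')]+\beta\sum_s\alpha_s1[z_\theta(s)=z_\theta(s_0)].\]
Lemma \ref{lem:theta}(ii) gives $\E_\theta\sum_om_o^2\le2\cdot2^D\beta^2/Q_0$.

Impurity is additive over the pieces, is at most $D$ times the mass, and does not increase under restriction. Thus the impurity of $v|_{z_\theta=o}$ with respect to its leader is at most $Dv'[z_\theta=o]+Dm_o$, plus three further terms. We bound their sums over $o$.
\begin{itemize}
\item The impurities of the leaders' own pieces, including $v^0$, sum to at most $\varepsilon$.
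\item A piece of a solution $s$ puts mass at most its impurity on $z_\theta\ne z_\theta(s)$. This contributes at most $D\varepsilon$.
\item A candidate $\omega\notin\Sol$ violates a clause, so $v^\omega[1]\le\beta_\omega(v^\omega)+\eta$. These pieces contribute at most $D\varepsilon+DQ_0^{2D}\eta$.
\end{itemize}
With Eqn.~\eqref{eq:spread}, the coefficient of $\beta$ is $O(D2^{D/2})/\sqrt{Q_0}\le2^D/\sqrt{Q_0}$.
\end{proof}

\subsection{Conditioning on $t$ outputs}
A \emph{view} is a map $U=(z_{\theta_1},\dots,z_{\theta_t},V)$, where $\theta_j\in\Theta$ and $V$ is a small view. By padding answers and repeating basic queries, we may assume that all views are linear maps $\Omega\to\F_2^k$ with $k$ even, and that their number $n_U$ is a power of $4$. Both $2^k$ and $n_U$ are $\lesssim Q$.

Let $\mathcal F$ be the set of linear forms that factor through some view. A \emph{pseudo-measure} $v$ is any linear functional on the span of the functions $(-1)^f$, $f\in\mathcal F$. It is given by the numbers $\hat v(f)=v[(-1)^f]$. Let $\wt(f)$ be the probability that $\chi\circ U=f$, for a uniform view $U$ and a uniform form $\chi$ on $\F_2^k$. Define
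\[\|v\|^2=\E_U\sum_bv[U=b]^2=\sum_f\wt(f)\hat v(f)^2 .\]
A label $b$ of a view is \emph{forbidden} if it answers a clause query in a way that violates the clause. The \emph{defect} of $b$ is $|v[U=b]|$ if $b$ is forbidden, and the negative part of $v[U=b]$ otherwise. Let $\dft(v)^2$ be the average over $U$ of the sum of the squared defects. Write $v_s$ for evaluation at $s$, and $v_\alpha=\sum_{s\in\Sol}\alpha_sv_s$.

\begin{lem}\label{lem:gap}
Let $v$ be a pseudo-measure and $s_0\in\Sol$. Put
\[\off=\E_U\sum_{b\neq Us_0}|v[U=b]|,\qquad\Delta=\off/\sqrt Q+\dft(v).\]
There is an $\alpha\in\R_+^\Sol$ with
\[\sum_{s\neq s_0}\alpha_s\le\off,\qquad\|v-v_\alpha\|\lesssim\Delta,\qquad\big|\alpha_{s_0}-\E_Uv[U=Us_0]\big|\lesssim\Delta .\]
\end{lem}
\begin{proof}
A \emph{node} $\sigma$ of depth $j\le t$ consists of $\vec\theta\in\Theta^j$ and $j$ output values. We write $s\in\sigma$ if $s$ has these outputs. Let $v^\sigma$ be $v$ restricted to this event, regarded as a functional on small views. Let $\eta_\sigma$ be the sum of its defects over all small views and labels. For numbers $a_\sigma$, put $\|a\|_{(j)}^2=\E_{\vec\theta}\sum_\sigma a_\sigma^2$, where the sum is over the nodes of depth $j$ with tuple $\vec\theta$.

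For each next $\theta$, the functional $v^\sigma$ is the sum of its $Q_0$ children, and defects are subadditive. Hence
\[\|\eta\|_{(j)}\le Q_0^{(t-j)/2}\|\eta\|_{(t)},\qquad\|\eta\|_{(t)}\lesssim\dft(v).\]

\textit{\underline{Deep nodes are almost pure.}} Every attainable label of a small view has uniform probability $2^{-O(N/D)}$. So adding $2^{O(N/D)}\eta_\sigma$ times the uniform measure turns $v^\sigma$ into a local measure of level $4$. Give the root the leader $s_0$. Going down the tree, apply Lemma \ref{lem:step} to each corrected measure and its leader $s_\sigma$ to obtain the leaders of its children. Every node containing $s_0$ has leader $s_0$. The numbers $\beta_\sigma=\beta_{s_\sigma}(v^\sigma)$ satisfy
\[\|\beta\|_{(j+1)}\le2^DQ_0^{-1/2}\|\beta\|_{(j)}+2^{O(N/D)}\|\eta\|_{(j)} .\]
Also $\|\beta\|_{(0)}\lesssim\off$, because a $2^{-O(N/D)}$ fraction of the views contains any given block. Since $2^{Dt}\lesssim1$, we get $\|\beta\|_{(j)}+\|\eta\|_{(j)}\lesssim\Delta$ for $j=t-1$ and $j=t$.

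Put $m_\sigma=\max\{v^\sigma[1],0\}$ if $s_\sigma\in\sigma$, and $m_\sigma=0$ otherwise. Let $\varepsilon_\sigma$ be the largest $\ell_1$ norm of $v^\sigma-m_\sigma v_{s_\sigma}$ on a small view. Eqn.~\eqref{eq:local}, applied to the corrected measure, gives $\varepsilon_\sigma\lesssim|\beta_\sigma|+\eta_\sigma$. This includes the case $s_\sigma\notin\sigma$, in which the whole mass of $v^\sigma$ disagrees with $s_\sigma$ on one output. Thus
\begin{equation}\label{eq:pure}
\|\varepsilon\|_{(t-1)}+\|\varepsilon\|_{(t)}\lesssim\Delta .
\end{equation}

\textit{\underline{The weights hardly depend on the tuple.}} Define $\alpha^{\vec\theta}=\sum_\sigma m_\sigma e_{s_\sigma}\in\R_+^\Sol$, summing over the nodes with tuple $\vec\theta$. Let $\alpha$ be its mean over $\vec\theta\in\Theta^t$. If $s_0\notin\sigma$, then $m_\sigma$ is at most the sum of $|v[U=b]|$ over the labels in $\sigma$, for any view $U$ with this tuple. So $\sum_{s\neq s_0}\alpha_s\le\off$. Eqn.~\eqref{eq:pure} at the nodes containing $s_0$ gives the claim about $\alpha_{s_0}$.

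Let $\vec\theta_{-j}$ be $\vec\theta$ without its $j$-th entry. A node $\pi$ of $\vec\theta_{-j}$ is the union of $Q_0$ nodes $\sigma$ of $\vec\theta$. Some fingerprint separates their at most $Q_0+1$ distinct leaders, so
\[\Big\|m_\pi e_{s_\pi}-\sum_\sigma m_\sigma e_{s_\sigma}\Big\|_1\le\varepsilon_\pi+\sum_\sigma\varepsilon_\sigma .\]
These vectors have disjoint supports for different $\pi$. The Efron--Stein inequality and Eqn.~\eqref{eq:pure} yield
\[\E\|\alpha^{\vec\theta}-\alpha\|^2\le\sum_{j\le t}\E\|\alpha^{\vec\theta}-\alpha^{\vec\theta_{-j}}\|^2\lesssim\Delta^2 .\]

\textit{\underline{Comparing $v$ with $v_\alpha$.}} Let $d=\alpha^{\vec\theta}-\alpha$. On the labels in a node $\sigma$ of any view, $v-v_\alpha$ has $\ell_1$ norm at most $\varepsilon_\sigma+\sum_{s\in\sigma}|d_s|$. A solution $s\in\sigma$ other than the leader has $|d_s|=\alpha_s$, and it is not $s_0$. Therefore
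\[\sum_\sigma\Big(\sum_{s\in\sigma}|d_s|\Big)^2\le2\|d\|^2+2\sum_{\substack{s\neq s'\\s,s'\neq s_0}}\alpha_s\alpha_{s'}1[s,s'\text{ share a node}].\]
By Lemma \ref{lem:theta}(ii), the last sum has mean at most $\off^2(2^D/Q_0)^t\lesssim\Delta^2$. So $\|v-v_\alpha\|\lesssim\Delta$.
\end{proof}

\subsection{A linear program whose solutions form a basis}
Say that $f$ \emph{lies over} the form $\chi=f\circ\Lambda$. The set $\mathcal F$ contains $\mathcal F_0$ and is covered by $2^{O(N/D)}$ translates of it. So every $\chi$ has at least one and $\lesssim1$ forms of $\mathcal F$ over it. Let $f_\chi$ be one of largest weight. We take $f_0=0$, which has the largest weight of all. For $s\in\Sol$ put $x^s=((-1)^{f_\chi(s)})_\chi$. Since $\Sol$ is a coset, these $2^\mu$ vectors form an orthogonal basis, and $x^s_0=1$.

For a pseudo-measure $v$, let $g(v)$ list the following numbers.
\begin{itemize}
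\item The \emph{inputs} $u_f=\gamma_f\hat v(f)$, where $\gamma_f$ is a power of $2$ within a factor $2$ of $\sqrt{\wt(f)}$.
\item A first layer with the entries $\hat v(\chi\circ U)/\sqrt{n_U2^k}$, for all views $U$ and forms $\chi$ on $\F_2^k$.
\item The $k/2$ layers of the fast Walsh transform within each view. Each layer applies orthogonal $4\times4$ Hadamard matrices, and the last one holds $v[U=b]/\sqrt{n_U}$.
\end{itemize}
Then $g(v)$ has $\lesssim Q^2$ entries, it is linear in $v$, and $\|g(v)\|\lesssim\|v\|$. Put $g^s=g(v_s)$.

We define a system $A_0x+Ag\ge0$ in variables $x$ and $g$, writing equations as two inequalities. It says that each layer is computed from the preceding one, that the last layer is nonnegative and vanishes at forbidden labels, and that $u_{f_\chi}=\gamma_{f_\chi}x_\chi$. The system can be written down without knowing $\Sol$, and every $(x^s,g^s)$ satisfies it. Each row of $A$ has at most five nonzero entries. The matrix $|A|$ of absolute values has spectral norm $O(1)$. Indeed, only the inputs occur in more than $O(1)$ rows, and their columns in the first-layer equations have disjoint supports and norm $O(1)$.

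\begin{lem}\label{lem:lp}
Let the negative part of $A_0x+Ag$ have norm at most $\nu$, and write $x=\sum_s\alpha^*_sx^s$. For every $s_0\in\Sol$ there are $\alpha\ge0$ and $\beta\ge\sum_{s\neq s_0}\alpha_s$ such that
\begin{align}
\|\alpha^*-\alpha\|+\Big\|g-\sum_s\alpha_s^*g^s\Big\|&\lesssim\beta/\sqrt Q+\nu,\label{eq:lp1}\\
\alpha_{s_0}+\beta-x_0&\lesssim\beta/\sqrt Q+\sqrt Q\,\nu.\label{eq:lp2}
\end{align}
\end{lem}
\begin{proof}
Define $v$ by $\hat v(f)=u_f/\gamma_f$. The Walsh layers are isometries, so $\|g-g(v)\|\lesssim\nu$ and $\dft(v)\lesssim\nu$. Take $\alpha$ from Lemma \ref{lem:gap}, and put $\beta=\off$ and $\Delta'=\beta/\sqrt Q+\nu$.

Let $v'=v_{\alpha^*-\alpha}$. Then $\hat v'(f_\chi)=x_\chi-\hat v_\alpha(f_\chi)$. The equations $u_{f_\chi}=\gamma_{f_\chi}x_\chi$ and the bound on $\|v-v_\alpha\|$ give
\[\sum_\chi\wt(f_\chi)\hat v'(f_\chi)^2\lesssim\Delta'^2 .\]
Two forms over the same $\chi$ differ by a constant on $\Sol$, so $|\hat v'(f)|=|\hat v'(f_\chi)|$ for all $f$ over $\chi$. The choice of $f_\chi$ now gives $\|v'\|\lesssim\Delta'$. Every weight is at least $1/(n_U2^k)$, and $n_U2^k\lesssim2^\mu$. So we also have $\|\alpha^*-\alpha\|^2=2^{-\mu}\sum_\chi\hat v'(f_\chi)^2\lesssim\Delta'^2$. Eqn.~\eqref{eq:lp1} follows from
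\[g-\sum_s\alpha_s^*g^s=(g-g(v))+g(v-v_\alpha)-g(v').\]

Summing over the labels of a view and averaging gives
\[\hat v(0)\ge\E_Uv[U=Us_0]+\off-2\cdot2^{k/2}\dft(v).\]
Since $\wt(0)\ge2^{-k}$, we have $|x_0-\hat v(0)|\lesssim\sqrt Q\,\nu$. This proves Eqn.~\eqref{eq:lp2}.
\end{proof}

\subsection{Turning auxiliary variables into vertices}
Let $P\in[Q^{1+\epsilon},4Q^{1+\epsilon}]$ be a power of $4$. Pad $g$ with variables constrained to be zero, and index its entries by the plane $\F_P^2$. Let $O$ be the symmetric orthogonal matrix
\[O_{ab}=(-1)^{[a,b]}/P,\qquad[a,b]=\operatorname{Tr}_{\F_P/\F_2}(a_1b_2+a_2b_1).\]
For a line $T$ through the origin and two cosets $C$ and $C'=b+T$, let $u_{C,C'}$ have entries $(-1)^{[a,b]}/\sqrt P$ for $a\in C$, and zero elsewhere. As $T$ is its own orthogonal complement, $Ou_{C,C'}$ has entries $\pm1/\sqrt P$ on $C'$, and zero elsewhere. For fixed $C$, the $u_{C,C'}$ form an orthonormal basis of $\R^C$. For fixed $C'$, the $Ou_{C,C'}$ form one of $\R^{C'}$.

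Introduce $2P^2$ \emph{wires} $\bar g=(g,\tilde g)$, and put $\bar g^s=(g^s,Og^s)$. The following \emph{tests} hold at every $(x^s,\bar g^s)$.
\begin{enumerate}
\item[(T1)] $\pm(\ip ug-\ip{Ou}{\tilde g})\ge0$, for every $u$ of the form $e_a$, $Oe_a$ or $u_{C,C'}$.
\item[(T2)] Every inequality of $A_0x+Ag\ge0$, with any subset of its variables $g_a$ replaced by $(O\tilde g)_a$.
\end{enumerate}

\textit{\underline{The instance.}} A point $Y\in\R^r$ consists of $x$ and of coordinates $Y_{j,\pm,\tau}$, one for each wire $j$, sign, and \emph{copy} $\tau\in\{1,2\}$. So $r=2^\mu+8P^2$. The \emph{true basis} consists of the unit vectors of the new coordinates and, for each $s\in\Sol$, the vector with $x=x^s$ and $Y_{j,\pm,\tau}=\pm\bar g^s_j$.

The data points are linear forms in $Y$. We take all the forms $Y_{j,+,\tau}+Y_{j,-,\tau'}$. For each test $\ell(x)+\sum_jc_j\bar g_j\ge0$ we also take
\[\ell(x)+\sum_j|c_j|\,Y_{j,\operatorname{sgn}c_j,\tau_j}\]
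in four versions, using one copy for all wires of $g$ and one copy for all wires of $\tilde g$. There are $O(P^3)=O(r^{3/2})$ forms. Let $H$ be the matrix of their values on the true basis. By construction, $H\ge0$.

\begin{lem}\label{lem:scat}
For large $N_0$, the matrix $H$ is $(q,\delta)$-scattered with $q=Q^{1/2-\epsilon}$.
\end{lem}
\begin{proof}
Let all data forms be nonnegative at $Y$, and let $y$ be the coordinates of $Y$ in the true basis. Let $p\ge0$ satisfy $\|p-\one\|\le q$ and $p_j\ge\delta$ for all $j$ other than one index $i$. By duality, we must show that $\ip py\ge0$.

For each wire $j$, the intervals $[-Y_{j,-,\tau},Y_{j,+,\tau}]$ of the two copies intersect. Choose $\bar g=(g,\tilde g)$ in the product of these intersections so as to minimize the norm of $d=g-O\tilde g$. Then $\xi_{j,\pm,\tau}=Y_{j,\pm,\tau}\mp\bar g_j$ is nonnegative. Fix a copy $\tau$ that does not contain the index $i$. Let $\zeta_j=\xi_{j,+,\tau}+\xi_{j,-,\tau}$ be the \emph{width} of wire $j$, and let $\zeta=\sum_j\zeta_j$. Every test holds at $(x,\bar g)$ up to an error of $\sum_j|c_j|\zeta_j$.

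\textit{\underline{The two halves agree.}} Suppose that $d_a>0$. By minimality, $g_a$ is the left endpoint of its interval in some copy. Use this copy for $g_a$, and the copy $\tau$ for $\tilde g$, in the test $(O\tilde g)_a-g_a\ge0$. This gives $d_a\le\zeta/P$. The same argument applies to the other sign and to $Od=Og-\tilde g$, so
\begin{equation}\label{eq:inf}
\|d\|_\infty\le\zeta/P,\qquad\|Od\|_\infty\le\zeta/P .
\end{equation}

Choose the line $T$ uniformly. In either half, call a coset of $T$ \emph{wide} if its wires have total width above $16\zeta/P$. A wire of width at most $8\zeta/P$ lies in a wide coset with probability at most $1/8$, since the rest of its coset has expected width at most $\zeta/P$. There are at most $P/8$ other wires. By Eqn.~\eqref{eq:inf}, the expected squared norm of $d$ on the wide cosets of the first half is at most $\|d\|^2/8+\zeta^2/(8P)$. The same holds for $Od$ in the second half.

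If neither $C$ nor $C'$ is wide, (T1) gives $|\ip{u_{C,C'}}d|\le32\zeta/P^{3/2}$. Expanding $d$ in the basis $u_{C,C'}$ and averaging over $T$, we obtain
\[\|d\|^2\le1024\zeta^2/P+\|d\|^2/4+\zeta^2/(4P).\]
Hence $\|d\|=O(\zeta/\sqrt P)$.

\textit{\underline{The linear program almost holds.}} In (T2), reading $g_a$ directly costs an error $\zeta_a$. Reading it as $(O\tilde g)_a$ costs at most $2\zeta/P$, by Eqn.~\eqref{eq:inf}. Taking the better choice for each variable gives $A_0x+Ag\ge-|A|\varsigma$, where $\varsigma_a=\min\{\zeta_a,2\zeta/P\}$. As $\|\varsigma\|^2\le2\zeta^2/P$, Lemma \ref{lem:lp} applies with $\nu=O(\zeta/\sqrt P)$. We use it with $s_0=i$ if $i\in\Sol$, and with any $s_0$ otherwise.

\textit{\underline{The true coordinates.}} We have $y_s=\alpha_s^*$ and
\[y_{j,\pm,\tau'}=\xi_{j,\pm,\tau'}\pm\Big(\bar g-\sum_s\alpha_s^*\bar g^s\Big)_j .\]
Thus $\one^\top y=x_0+\one^\top\xi$. Write $y=a+z$ with $a=(\alpha,\xi)\ge0$, and put
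\[\Gamma=\beta+\alpha_{s_0}+\one^\top\xi-a_i .\]
Then $\Gamma\ge\sum_{j\ne i}a_j$, and the choices of $\tau$ and $s_0$ give $\Gamma\ge\beta+\zeta$. Eqn.~\eqref{eq:lp1} and the bound on $\|d\|$ yield $\|z\|\lesssim\Gamma/\sqrt Q$, so $q\|z\|\le o(1)\Gamma$. Since $P\ge Q^{1+\epsilon}$, Eqn.~\eqref{eq:lp2} yields $\sum_{j\neq i}y_j\ge(1-o(1))\Gamma$. Therefore
\begin{align*}
\ip py&=\sum_{j\neq i}y_j+\sum_{j\neq i}(p_j-1)(a_j+z_j)+p_i(a_i+z_i)\\
&\ge(1-o(1))\Gamma-(1-\delta)\Gamma-(2q+1)\|z\|\ \ge\ 0 .\qedhere
\end{align*}
\end{proof}

\subsection{Completing the reduction}
The form $c(Y)=x_0+\sum Y_{j,\pm,\tau}$ equals $1$ on every vector of the true basis. The entries of these vectors are $O(1)$. So for a computable $C_1=r^{O(1)}$, the form $C_1c$ minus the sum of all data forms is nonnegative on the true basis. Add it as one more data point and divide all data by $C_1$. Now $H\one=\one$, and $H$ is still scattered.

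Let $V$ have the true basis as its columns, and let $X_0$ have the data forms as its columns. Then $X_0=V^{-\top}H$. To make the left factor nonnegative, let $Y^\circ\ge0$ have $x_0=1$, all other $x_\chi=0$, and all new coordinates equal to a large constant. All its true coordinates are at least $2^{-\mu}$. For a large enough $C_2=r^{O(1)}$, the matrix $T=I+C_2\one Y^{\circ\top}$ is invertible and $W=TV^{-\top}$ is nonnegative. We output $X=TX_0=WH$.

Since $r=\Theta(Q^{2+2\epsilon})$, we have $r^{1/4-\epsilon}\le Q^{1/2-\epsilon}$ for large $N_0$. By Lemma \ref{lem:scat}, $X$ is an instance of Problem \ref{prob} with $q=r^{1/4-\epsilon}$. It is computed from the formula in time $Q^{O(1)}=2^{o(N_0)}$, and the random choices succeed with probability at least $0.9$.

A polynomial-time algorithm for Problem \ref{prob} would return $W$, and hence the true basis. A basis vector with $x_0=1$ contains $g^s$ for a solution $s$. Its last layer displays the blocks of $s$, and so the satisfying assignment. This contradicts (F1). \qed

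\begin{thebibliography}{99}\small
\bibitem{ag} M. Abdolali and N. Gillis. Simplex-structured matrix factorization: sparsity-based identifiability and provably correct algorithms. arXiv:2007.11446, 2020.
\bibitem{admpt} N. Alon, M. Dietzfelbinger, P. B. Miltersen, E. Petrank and G. Tardos. Linear hash functions. \emph{J. ACM} 46, 1999.
\bibitem{lda} A. Anandkumar, D. Foster, D. Hsu, S. Kakade and Y.-K. Liu. A spectral algorithm for latent Dirichlet allocation. \emph{NIPS}, 2012.
\bibitem{agkm} S. Arora, R. Ge, R. Kannan and A. Moitra. Computing a nonnegative matrix factorization -- provably. \emph{STOC}, 2012.
\bibitem{bgs} G. Barbarino, N. Gillis and S. Saha. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291, 2025.
\bibitem{behw} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36, 1989.
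\bibitem{bri} A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lov\'asz and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika} 48, 2001.
\bibitem{cikp} C. Calabro, R. Impagliazzo, V. Kabanets and R. Paturi. The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. \emph{J. Comput. Syst. Sci.} 74, 2008.
\bibitem{chen} Z. Chen, Y. Li, X. Sun, P. Yuan and J. Zhang. A quantum-inspired classical algorithm for separable non-negative matrix factorization. arXiv:1907.05568, 2019.
\bibitem{dhlt} Y. Du, M.-H. Hsieh, T. Liu and D. Tao. A quantum-inspired algorithm for general minimum conical hull problems. arXiv:1907.06814, 2019.
\bibitem{fr} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{fhs} X. Fu, K. Huang and N. D. Sidiropoulos. On identifiability of nonnegative matrix factorization. \emph{IEEE Signal Process. Lett.} 25, 2018.
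\bibitem{gab} E. M. Gabidulin. Theory of codes with maximum rank distance. \emph{Probl. Inf. Transm.} 21, 1985.
\bibitem{gz} R. Ge and J. Zou. Intersecting faces: non-negative matrix factorization with new guarantees. \emph{ICML}, 2015.
\bibitem{gl} N. Gillis and R. Luce. Checking the sufficiently scattered condition using a global non-convex optimization software. arXiv:2402.06019, 2024.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{hss} K. Huang, N. D. Sidiropoulos and A. Swami. Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition. \emph{IEEE Trans. Signal Process.} 62, 2014.
\bibitem{klm} Karthik C. S., B. Laekhanukit and P. Manurangsi. On the parameterized complexity of approximating dominating set. \emph{J. ACM} 66, 2019.
\bibitem{kha} L. Khachiyan. Rounding of polytopes in the real number model of computation. \emph{Math. Oper. Res.} 21, 1996.
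\bibitem{lin15} C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi and A. Ambikapathi. Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: the no-pure-pixel case. \emph{IEEE Trans. Geosci. Remote Sens.} 53, 2015.
\bibitem{lin18} C.-H. Lin, R. Wu, W.-K. Ma, C.-Y. Chi and Y. Wang. Maximum volume inscribed ellipsoid: a new simplex-structured matrix factorization framework via facet enumeration and convex optimization. \emph{SIAM J. Imaging Sci.} 11, 2018.
\bibitem{rv} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61, 2008.
\bibitem{sbd} A. Selvi, A. Ben-Tal and D. den Hertog. Convex maximization via adjustable robust optimization. \emph{INFORMS J. Comput.} 34, 2022.
\bibitem{sa} H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM J. Discrete Math.} 3, 1990.
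\bibitem{sww} D. Spielman, H. Wang and J. Wright. Exact recovery of sparsely-used dictionaries. \emph{COLT}, 2012.
\bibitem{tang} E. Tang. A quantum-inspired classical algorithm for recommendation systems. \emph{STOC}, 2019.
\bibitem{vav} S. Vavasis. On the complexity of nonnegative matrix factorization. \emph{SIAM J. Optim.} 20, 2009.
\bibitem{zbg} T. Zhou, J. Bilmes and C. Guestrin. Divide-and-conquer learning by anchoring a conical hull. \emph{NIPS}, 2014.
\end{thebibliography}
\end{document}
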